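\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{definition}
\newtheorem{The}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Def}{Definition}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}
\newtheorem{Ex}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\qi}{\mathbf{i}}
\newcommand{\qj}{\mathbf{j}}
\newcommand{\qk}{\mathbf{k}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{A Short Proof of the Quaternionic\\ Observer Ackermann Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Sebek's Ackermann formula for observable single-output systems over the quaternions. It consists of one telescoping sum and one observability argument, and it uses no companion form, change of coordinates, or determinant. When the target coefficients are written on the right, the proof covers every monic quaternionic target polynomial whose degree is the system order, and not only the real ones. A separate short recursion shows that the poles also have the prescribed multiplicities.
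\end{abstract}

\section{INTRODUCTION}
Over $\RR$ or $\CC$, Ackermann's formula~\cite{Ackermann} expresses the gain of a single-output observer through the observability matrix and the desired characteristic polynomial. Over the quaternions $\HH$, scalars do not commute. Poles become \emph{similarity classes} of right eigenvalues, and the textbook derivation from the Cayley--Hamilton theorem no longer applies as it stands. Background on quaternionic matrices can be found in~\cite{Rodman,Zhang}, and an early theory of quaternionic linear systems in~\cite{HLM}.

Sebek~\cite[Thm.~6]{SebekObs} proved that the formula remains valid for an observable quaternionic pair and a target polynomial with real coefficients. His proof has four stages. It constructs an observable companion form, determines the right spectrum of a companion matrix, matches coefficients, and transforms the gain back. The last stage is where real coefficients are needed. General targets are handled separately, in companion coordinates~\cite[Thm.~5]{SebekObs}. The state-feedback version~\cite{SebekFb} follows the same route, and we know of no other proof over $\HH$.

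In this paper, we work with the eigenvalue equation of the error dynamics in the given coordinates. A telescoping sum turns each zero of the target into an eigenvector, and observability shows that, up to scaling, there are no other eigenvectors. This is the entire proof of Theorem~\ref{Th:main}, which contains \cite[Thm.~6]{SebekObs} and allows quaternionic coefficients as well. The later sections are supplements. They count multiplicities and recover the gain of \cite[Thm.~5]{SebekObs}, which is unique for a prescribed polynomial but not, in general, for a prescribed spectrum.

Several ingredients have precedents. The telescoping sum is the remainder formula for polynomial division. In the form needed here, it appears over division rings in Bolotnikov's work on interpolation~\cite[(2.7), (2.10), (2.11)]{Bolotnikov}. Over $\RR$, Bajcinca~\cite{Bajcinca} derives Ackermann's formula from a normalized closed-loop eigenvector, using determinants and the controller form. The recursion that we use for multiplicities adapts Datta's pole-assignment algorithm~\cite{Datta}, and the bidiagonal matrices it produces are studied over division rings in~\cite{Bolotnikov}.

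Our contribution is the direct proof, together with the observation that it yields a one-step gain formula for nonreal targets.

\section{QUATERNIONIC PRELIMINARIES}
\paragraph*{Conventions}
Matrices act on columns in $\HH^n$, $n\ge1$, from the left, and scalars act from the right. The columns of the identity matrix are $e_1,\ldots,e_n$. The imaginary units are $\qi,\qj,\qk$, and $\CC=\RR+\RR\qi$.

\paragraph*{Similarity classes}
The class of $\mu\in\HH$ is $[\mu]=\{\alpha^{-1}\mu\alpha:\alpha\ne0\}$. Its complex members are $\Re\mu\pm\qi|\Im\mu|$; see~\cite{Rodman}.

\paragraph*{Right spectrum}
For $F\in\HH^{n\times n}$, put
\[
\sigma_r(F)=\{[\mu]: Fx=x\mu\ \text{for some }x\ne0\}.
\]
If $Fx=x\mu$ and $\alpha\neq0$, then $F(x\alpha)=(x\alpha)(\alpha^{-1}\mu\alpha)$. Thus an eigenvector can be rescaled without changing the class of its eigenvalue.

\paragraph*{Right zeros}
The indeterminate $\lambda$ of $\HH[\lambda]$ is central. The right value of $p(\lambda)=\sum_k p_k\lambda^k$ at $\mu\in\HH$ is $p(\mu)_r=\sum_k p_k\mu^k$, and $\mu$ is a \emph{right zero} if this value is $0$.

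\section{SISO SYSTEMS AND OBSERVERS}
\paragraph*{Model}
Consider $\dot x=Ax+Bu$, $y=Cx+Du$, with $A\in\HH^{n\times n}$, $B\in\HH^n$, $C\in\HH^{1\times n}$, and $D\in\HH$. The estimation error of the observer
\[
\dot{\hat x}=A\hat x+Bu+L(y-C\hat x-Du),\qquad L\in\HH^n,
\]
is governed by $A-LC$. The task is to assign $\sigma_r(A-LC)$.

\paragraph*{Observability}
The pair $(A,C)$ is \emph{observable} if the matrix $\OO$ with rows $C,CA,\ldots,CA^{n-1}$ is invertible. In that case, the nonzero vector $s:=\OO^{-1}e_n$ satisfies, by definition,
\begin{equation}\label{Eq:s}
CA^js=0\quad(0\le j\le n-2),\qquad CA^{n-1}s=1.
\end{equation}

\section{ACKERMANN'S FORMULA VIA A TELESCOPING SUM}
We now state and prove the main result.

\begin{The}[\emph{Observer Ackermann formula over $\HH$}]\label{Th:main}
Let $A\in\HH^{n\times n}$ and $C\in\HH^{1\times n}$ form an observable pair, and let $s=\OO^{-1}e_n$. Given
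\[
a_d(\lambda)=d_0+d_1\lambda+\cdots+d_n\lambda^n\in\HH[\lambda],\qquad d_n=1,
\]
set
\begin{equation}\label{Eq:L}
L=\sum_{k=0}^{n}A^k s\,d_k .
\end{equation}
Then
\begin{equation}\label{Eq:spec}
\sigma_r(A-LC)=\{[\mu]:a_d(\mu)_r=0\}.
\end{equation}
If the $d_k$ are real, \eqref{Eq:L} is the gain $L=a_d(A)\OO^{-1}e_n$.
\end{The}

\begin{proof}
The last assertion holds because real scalars are central. Write $F=A-LC$.

\emph{Every right zero is an eigenvalue.}
For any $\mu\in\HH$, let
\[
v=v(\mu)=\sum_{k=1}^{n}\sum_{j=0}^{k-1}A^j s\,d_k\,\mu^{k-1-j}.
\]
By \eqref{Eq:s}, only the term $j=n-1$, $k=n$ contributes to $Cv$, so $Cv=1$. In $Av-v\mu$ the inner sums telescope:
\[
Av-v\mu=\sum_{k=0}^{n}\bigl(A^ks\,d_k-s\,d_k\mu^k\bigr)=L-s\,a_d(\mu)_r .
\]
Subtracting $LCv=L$ gives
\begin{equation}\label{Eq:key}
Fv-v\mu=-s\,a_d(\mu)_r .
\end{equation}
Since $v\ne0$, every right zero of $a_d$ is a right eigenvalue of $F$.

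\emph{Every eigenvalue is similar to a right zero.}
Let $Fx=x\mu$ with $x\ne0$. After rescaling $x$, which moves $\mu$ within its class, we may assume that $c:=Cx$ is $0$ or $1$. Put $w=x-v(\mu)c$. Then $Cw=0$, so $Fw=Aw$, and \eqref{Eq:key} gives
\begin{equation}\label{Eq:w}
Aw-w\mu=s\,a_d(\mu)_r\,c .
\end{equation}
Multiply by $CA^j$ on the left. By \eqref{Eq:s},
\[
CA^{j+1}w=(CA^jw)\mu\qquad(0\le j\le n-2).
\]
Starting from $Cw=0$, we obtain $\OO w=0$, and hence $w=0$. As $x\ne0$, this forces $c=1$. Now \eqref{Eq:w} reads $s\,a_d(\mu)_r=0$, so $a_d(\mu)_r=0$.
\end{proof}

\begin{Rem}
The proof works over any division ring, with central coefficients in place of real ones. At a right zero $\mu$, the vector $v(\mu)$ is the companion eigenvector of \cite[Thm.~3]{SebekObs} expressed in the original coordinates. The companion form can be dropped because \eqref{Eq:key} holds for \emph{every} $\mu$. An arbitrary eigenvector can therefore be compared with $v(\mu)$ before $\mu$ is known to be a zero.
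\end{Rem}

\begin{Rem}
As noted in \cite{SebekObs}, the expression $a_d(A)\OO^{-1}e_n$ can misplace the poles when $a_d$ is not real. That expression puts the coefficients to the left of $s$, whereas \eqref{Eq:L} puts them to its right.
\end{Rem}

\begin{Ex}
For the pair considered in \cite{SebekObs},
\[
A=\tfrac14\begin{bmatrix}-2+\qj&\qi\\ \qi&-2-\qj\end{bmatrix},\qquad
C=\begin{bmatrix}\qj&\qk\end{bmatrix},
\]
the vectors $s$, $As$, $A^2s$ are
\[
\begin{bmatrix}-2\qj\\2\qk\end{bmatrix},\qquad
\tfrac12\begin{bmatrix}1+\qj\\-\qi-3\qk\end{bmatrix},\qquad
\tfrac14\begin{bmatrix}-1+\qj\\3\qi+3\qk\end{bmatrix}.
\]
\emph{(a) Real target.} For $a_d=2+3\lambda+\lambda^2$, formula \eqref{Eq:L} gives $L=\tfrac14[\,5-9\qj,\ -3\qi+\qk\,]^{\T}$.

\noindent\emph{(b) Nonreal target.} The monic quadratic with
\[
d_0=\tfrac13(8-3\qi-4\qj+\qk),\quad d_1=\tfrac13(9-2\qi-\qj-\qk)
\]
has right zeros $-1+\qj$ and $-2+\qk$. Here \eqref{Eq:L} gives
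\[
L=\tfrac1{12}\begin{bmatrix}-15-14\qi-45\qj-22\qk\\-18+17\qi-14\qj+21\qk\end{bmatrix}.
\]
Both gains agree, up to the rounding used there, with those computed in companion coordinates in \cite[Ex.~3]{SebekObs}.
\end{Ex}

\section{MULTIPLICITIES OF THE OBSERVER POLES}
The right spectrum is a set, both here and in \cite{SebekObs}, and \eqref{Eq:spec} is the equality proved there. Since the roots in \cite{SebekObs} are listed with multiplicity, we also show that the multiplicities on the two sides agree.

By Niven's theorem~\cite{Niven}, every nonconstant polynomial in $\HH[\lambda]$ has a right zero. Repeated division by linear factors then gives
\begin{equation}\label{Eq:fact}
a_d(\lambda)=(\lambda-\mu_1)\cdots(\lambda-\mu_n),\qquad\mu_k\in\HH.
\end{equation}
For real $a_d$, the ordinary factorization over $\CC$ suffices.

\begin{Def}[\emph{Multiplicities}]
The zero classes of \eqref{Eq:fact}, listed with multiplicity, are $[\mu_1],\ldots,[\mu_n]$. A matrix $F\in\HH^{n\times n}$ is a linear operator on $\HH^n$ viewed as a right $\CC$-vector space. It has eigenvalue classes $[\mu_1],\ldots,[\mu_n]$, listed with multiplicity, if the $2n$ eigenvalues of this operator, counted algebraically, are $\Re\mu_k\pm\qi|\Im\mu_k|$, $k=1,\ldots,n$.
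\end{Def}

These are the usual counts; for matrices, see~\cite{Zhang}. It is classical that the list $[\mu_1],\ldots,[\mu_n]$ consists of the classes of right zeros and, up to order, depends only on $a_d$. Both facts also follow by comparing Theorem~\ref{Th:main} with the next result, whose proof uses neither.

\begin{The}[\emph{Poles with multiplicity}]\label{Th:mult}
In the setting of Theorem~\ref{Th:main}, factor $a_d$ as in \eqref{Eq:fact}. Then $A-LC$ is similar to the lower bidiagonal matrix $J$ with diagonal $\mu_1,\ldots,\mu_n$ and ones on the subdiagonal. Its eigenvalue classes, listed with multiplicity, are $[\mu_1],\ldots,[\mu_n]$.
\end{The}

\begin{proof}
\emph{Recursion.}
Define
\begin{equation}\label{Eq:rec}
w_0=s,\qquad w_k=Aw_{k-1}-w_{k-1}\mu_k\quad(1\le k\le n).
\end{equation}
The map $w\mapsto Aw-w\mu$ sends $\sum_iA^is\,p_i$ to the same sum formed with the coefficients of $p(\lambda)(\lambda-\mu)$. Hence $w_k=\sum_iA^is\,p_i$ for the monic polynomial $p=(\lambda-\mu_1)\cdots(\lambda-\mu_k)$. In particular, $w_n=L$.

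\emph{Similarity.}
Let $W=[\,w_0\ \cdots\ w_{n-1}\,]$. By \eqref{Eq:s}, $CA^jw_k$ is $0$ for $j+k<n-1$ and $1$ for $j+k=n-1$. So $\OO W$ is anti-triangular with unit antidiagonal, $W$ is invertible, and $CW=e_n^{\T}$. Now \eqref{Eq:rec} says that $AW=WJ+Le_n^{\T}$, that is, $(A-LC)W=WJ$.

\emph{Counting.}
As a complex operator, $J$ is block triangular, with diagonal blocks $q\mapsto\mu_kq$ on $\HH$. Let $z=\Re\mu_k+\qi|\Im\mu_k|$, and choose $\alpha\ne0$ with $\mu_k\alpha=\alpha z$. Since $z\qj=\qj\bar z$, the $k$th block is $\operatorname{diag}(z,\bar z)$ in the basis $\alpha,\alpha\qj$.
\end{proof}

\section{RELATION TO THE COMPANION-FORM DESIGN}
It remains to identify \eqref{Eq:L} with the gain of \cite[Thm.~5]{SebekObs}. For $a\in\HH^n$, let $M(a)=[\,e_2\ \cdots\ e_n\ \ {-a}\,]$. This is the companion matrix of the monic polynomial of degree $n$ whose lower coefficients form the column $a$.

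\begin{Cor}[\emph{Coefficient update}]\label{Cor:comp}
In the setting of Theorem~\ref{Th:main}, let $T$ be invertible with $T^{-1}AT=M(a)$ and $CT=e_n^{\T}$, and let $d=[d_0,\ldots,d_{n-1}]^{\T}$. Then the gain \eqref{Eq:L} equals $T(d-a)$. It is the only gain for which $T^{-1}(A-LC)T=M(d)$.
\end{Cor}

\begin{proof}
We have $A^kTe_1=Te_{k+1}$ for $0\le k<n$, and $A^nTe_1=-Ta$. Applying $C$ to the first $n$ relations gives $\OO Te_1=e_n$, so $Te_1=s$. Thus \eqref{Eq:L} becomes $L=Td-Ta$. For any gain $L'$,
\[
T^{-1}(A-L'C)T=M(a+T^{-1}L'),
\]
and this is $M(d)$ exactly when $L'=T(d-a)$.
\end{proof}

\begin{Rem}
The uniqueness in \cite[Thm.~5]{SebekObs} must be read in the sense of Corollary~\ref{Cor:comp}. This is what the proof there establishes, and it is how \cite[Thm.~5]{SebekFb} is worded. The spectrum alone need not determine the gain. For $n=1$, $A=0$, $C=1$, the gains $1-\qi$ and $1-\qj$ both assign the class $[-1+\qi]$.
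\end{Rem}

\section{CONCLUSIONS}
For an observable single-output pair of order $n$ over $\HH$, Ackermann's formula follows from the identity \eqref{Eq:key} and the invertibility of $\OO$. Written as $L=\sum_kA^k\OO^{-1}e_n\,d_k$, it assigns the zero classes of any monic quaternionic polynomial of degree $n$, with their multiplicities. The Ackermann design and the companion-form design of~\cite{SebekObs} are therefore given by one formula, which can be evaluated and proved without companion coordinates.

\end{document}
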